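# CROSS-VALIDATED NEAREST NEIGHBOR ESTIMATES IN SEQUENTIAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Suppose that each design point may depend on the earlier responses, but has a conditional density within $\eta\le 1/2$ of the uniform density on $[0,1]^p$. The regression function is continuous, and the errors are i.i.d. with finite positive variance. We show that the ordinary nearest neighbor average, tuned by leave-one-out cross-validation, is consistent for all such designs if and only if $\eta=\eta_n\to0$. In every dimension and for every fixed $\eta>0$, two stages suffice to make it inconsistent. With geometric weights, the same criterion is consistent whenever $\eta$ is below a constant depending only on $p$. It then attains the rate $n^{-2\beta/(2\beta+p)}$ for Hölder functions of order $\beta\le1$, provided that $2\beta<p$ and the errors have all moments.

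## 1. Introduction

Let $\mathscr X=[0,1]^p$. An experimenter chooses levels $x_1,\dots,x_n\in\mathscr X$ one after another and observes

$$y_t=f(x_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $f$ is continuous. We work under two conditions.

(C.1) The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$, and $\varepsilon_t$ is independent of $x_t$ and the earlier observations jointly.

(C.2) Given the earlier observations, $x_t$ has a density $g_t$ on $\mathscr X$ with $|g_t-1|\le\eta$, where $0\le\eta\le1/2$.

Write $\mathscr D_n(\eta)$ for the class of designs satisfying (C.2). The rule that produces $g_t$ is otherwise arbitrary and need not be known to the statistician. A design has *two stages, with share* $\alpha\in(0,1)$, if the first $\lceil(1-\alpha)n\rceil$ levels are i.i.d. uniform and the others are drawn independently from one density chosen after the first stage.

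Let $x_{i(j)}$ be the $j$th closest level to $x_i$, with $i(1)=i$. For $1\le h\le n-1$ we consider two families of weights on $1\le j\le n-1$:

- *uniform weights*, $W_h(j)=1/h$ for $j\le h$ and $0$ otherwise;
- *geometric weights*, $W_h(j)=c_hh^{-1}(1-1/h)^{j-1}$, where $c_h\in[1,2]$ makes the sum equal to one.

The second family arises from bagging the single nearest neighbor rule (Hall and Samworth, 2005). Following Li (1984), define the fit and its leave-one-out version by

$$(\tilde M(h)y)_i=\sum_jW_h(j)y_{i(j)},\qquad (M(h)y)_i=\sum_jW_h(j)y_{i(j+1)}.$$

Put $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\|v\|^2=\langle v,v\rangle$, and identify $f$ with its vector of values at the levels. Cross-validation selects a minimizer $h^*$ of $CV(h)=\|y-M(h)y\|^2$. It is *consistent* if

$$\|f-\tilde M(h^*)y\|^2\to0.\tag{1.2}$$

Limits of random quantities are in probability throughout.

Li (1984) established (1.2) for regular designs fixed in advance. Sharper guarantees were obtained by Li (1987) and Azadkia (2019) for fixed levels, and by Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8) for i.i.d. pairs. In these settings the errors remain independent given all the levels. In a sequential experiment they do not.

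Nearest neighbor rules with a prescribed number of neighbors have been studied under dependent or adaptive sampling by Kulkarni and Posner (1995), Yang and Zhu (2002), and Dasgupta and So (2024). Haghtalab, Roughgarden and Shetty (2021) showed that a bound on the conditional densities makes several adaptive problems behave almost like i.i.d. ones. It is also known that active sampling biases empirical risks (Farquhar, Gal and Rainforth, 2021), and one can avoid reusing the past by validating in time order (Dawid, 1984). We know of no earlier result deciding whether (1.2) holds under (C.2).

One might expect it to hold for small $\eta$, since every nonrandom $h_n$ with $h_n\to\infty$ and $h_n/n\to0$ remains consistent. We shall show that the answer depends on the weights.

*Uniform weights tolerate no fixed amount of adaptation* (Theorem 1). Under (C.1), (1.2) holds for all designs in $\mathscr D_n(\eta_n)$ if and only if $\eta_n\to0$. However small $\eta>0$ and $\alpha>0$ may be, one sequence of two-stage designs keeps $h^*$ bounded for every continuous $f$.

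*Geometric weights do tolerate a fixed amount* (Theorem 2). Under (C.1), (1.2) holds for all designs in $\mathscr D_n(\eta_0)$, where $\eta_0>0$ depends only on $p$. If $f$ is Hölder of order $\beta\le1$, $2\beta<p$, and all error moments are finite, the loss has the classical optimal order $n^{-2\beta/(2\beta+p)}$ of Stone (1982).

The failure has a simple source. A new level is chosen without knowledge of its own error, but it can push one old level out of the neighborhood of another. Favoring old pairs whose errors have opposite signs creates an apparent positive correlation between neighbors. When the weights end abruptly, this effect can be made larger than any given multiple of the variance $\sigma^2/h$.

Let $L(h)=\|f-M(h)y\|^2$. As in Li (1984), we start from

$$CV(h)=\|\varepsilon\|^2+L(h)+2\langle\varepsilon,(I-M(h))f\rangle-2\langle\varepsilon,M(h)\varepsilon\rangle.\tag{1.3}$$

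For uniform weights we prove four statements. The first two hold for any designs in $\mathscr D_n(1/2)$.

(S.1) For each $\delta>0$ there is an $H$, depending only on $\delta$, $p$ and the error law, such that $P\{\max_{h\ge H}\|M(h)\varepsilon\|>\delta\}\to0$.

(S.2) $\max_h|\langle\varepsilon,(I-M(h))f\rangle|\to0$.

(S.3) If $\eta_n\to0$, then $CV(h)\to\sigma^2(1+1/h)$ for each fixed $h$.

(S.4) Given $\alpha\in(0,1)$, $\eta\in(0,1/2]$ and $A>0$, there are an integer $h_0$ and two-stage designs in $\mathscr D_n(\eta)$ with share $\alpha$ such that, for every continuous $f$,
$$P\{CV(h_0)\le\sigma^2(1-A/h_0)\}\to1.$$

By (1.3), (S.1) and (S.2), for each $\delta>0$ there is an $H$, not depending on $f$, for which

$$P\{|CV(h)-\sigma^2-L(h)|\le\delta\text{ for all }h\ge H\}\to1.\tag{1.4}$$

Thus large values of $h$ are assessed correctly, and the question is whether a bounded $h$ can score below $\sigma^2$. Statement (S.3) excludes this and (S.4) produces it.

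Section 2 proves the four statements, and Section 3 treats geometric weights. The lemmas are proved in the Appendix.

## 2. Results for uniform weights

We begin with facts valid for both families. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, while $C'$ may also depend on $f$ and the error law. We write $|B|$ for volume, $B(x,r)$ for an open ball, and $v_p=|B(0,1)|$. The levels are almost surely distinct, and we consider only such configurations, breaking ties in distance by index.

By Lemma 2.2 of Li (1984), a level is among the $k$ nearest other levels of at most $Ck$ levels. Each $W_h$ is a mixture of uniform weights, with mean index at most $4h$. The column sums of $M=M(h)$ and $\tilde M=\tilde M(h)$ are therefore at most $C$. The absolute row sums of $\tilde M-M$ equal $2W_h(1)\le4/h$. Schur's test gives

$$\|Mv\|+\|\tilde Mv\|\le C\|v\|,\qquad\|(\tilde M-M)v\|\le Ch^{-1/2}\|v\|.\tag{2.1}$$

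Suppose that all values $v_i$ lie in $[-b,b]$ and one pair $(x_t,v_t)$ is replaced. Apart from row $t$, at most $Ck$ of the $k$ nearest neighbor averages change, each by at most $2b/k$. Hence

$$\sum_i|\text{change in }(Mv)_i|\le Cb.\tag{2.2}$$

Partitioning $\mathscr X$ into cubes of diameter at most $r$ shows that at most $Ckr^{-p}$ levels have their $k$th neighbor farther away than $r$. Thus

$$n^{-1}\sum_{i,j}M_{ij}1\{|x_i-x_j|>r\}\le Ch/(nr^p),$$

and likewise for $\tilde M$. Consequently, for every configuration,

$$\|(I-M)f\|+\|(I-\tilde M)f\|\to0\quad\text{uniformly as }h/n\to0.\tag{2.3}$$

If $f$ is Hölder of order $\beta$ with $2\beta<p$, integration in $r$ gives

$$\|(I-M)f\|^2\le C'(h/n)^{2\beta/p}.\tag{2.4}$$

Three devices will be used repeatedly.

*Truncation.* For $b\ge1$ let $e_t$ be $\varepsilon_t1\{|\varepsilon_t|\le b/2\}$ minus its mean. Then $|e_t|\le b$ and $Ee_t^2\le\sigma^2$. Keep the levels unchanged and replace $\varepsilon$ by $e$ in any of the linear or quadratic forms above. By (2.1), the largest change over $h$ has expectation at most

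$$C'\big(E\varepsilon_1^21\{|\varepsilon_1|>b/2\}\big)^{1/2}.\tag{2.5}$$

Together with (2.2), this shows that *moving $o_P(n)$ levels changes $\|\varepsilon-M\varepsilon\|^2$ by $o_P(1)$.*

*Forcing.* Let $E^z$ refer to the experiment in which $x_i$ is set equal to $z$ and all other rules are unchanged. For any integrable function $\Phi$ of the experiment,

$$E\Phi=\int_{\mathscr X}E^z[g_i(z)\Phi]\,dz.\tag{2.6}$$

Several levels can be forced in the same way.

*Coupling.* Draw in advance independent uniform points $u_t$ and Bernoulli$(\eta)$ variables $\xi_t$. If $\xi_t=0$, put $x_t=u_t$. If $\xi_t=1$, draw $x_t$ from the density $(g_t-1+\eta)/\eta$, which is at most $2$. This generates the given design. It is a simple relative of the coupling of Haghtalab, Roughgarden and Shetty (2021).

A function with bounded differences need not concentrate around its mean under an adaptive design. The following substitute is enough.

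**LEMMA 2.1.** *Let $F$ be a bounded function of the pairs $(x_t,\varepsilon_t)$ that changes by at most $a/n$ when one pair is replaced. Let $\bar F$ be the supremum of $EF$ over $\mathscr D_n(\eta)$. Then, for every design in this class and every $s>0$,*
$$P\{F>\bar F+s\}\le\exp(-2ns^2/a^2).$$

**PROOF OF (S.1).** Fix $b\ge1$ and $0<d\le1/4$, and force $x_i=z$. For $0<v\le n-1$, let $B_v$ be the intersection of $\mathscr X$ with a ball about $z$, chosen so that $|B_v|=v/(n-1)$. With sums over $t\ne i$, put

$$N(v)=\sum1_{B_v}(x_t),\qquad S(v)=\sum e_t1_{B_v}(x_t),\qquad\Lambda(v)=\sum\int_{B_v}g_t.$$

Both $S(v)$ and $N(v)-\Lambda(v)$ are sums of martingale differences, with variance at most $2b^2v$.

Consider the grid of values $v=(n-1)(1+d)^{-l}\ge H/4$, $l=0,1,\dots$. By Chebyshev's inequality, outside an event of probability $Cb^2/(d^3H)$ both sums are at most $dv$ in absolute value at every grid point. The increments of $\Lambda$ lie between $1/2$ and $3/2$ times those of $v$. So, off that event, each $h\ge H$ satisfies $N(v)<h\le N(v+dv)$ for two consecutive grid points, and

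$$h\ge v/4,\qquad h-N(v)\le4dv,\qquad|(M(h)e)_i|\le20bd.$$

By (2.6), uniformly over $\mathscr D_n(1/2)$,

$$E\max_{h\ge H}\|M(h)e\|^2\le Cb^2d^2+Cb^4/(d^3H).$$

By (2.2), Lemma 2.1 applies to this maximum with $a=Cb^2$. Also $\|M(\varepsilon-e)\|\le C\|\varepsilon-e\|$, and the right side converges to a constant that is small for large $b$. Choose $b$, then $d$, then $H$. □

**PROOF OF (S.2).** We adapt the argument for (S.1) in Li (1984). By (2.3), the values $h\le\delta n$ contribute arbitrarily little when $\delta$ is small. So fix $\delta$ and let $h>\delta n$.

Partition $\mathscr X$ into congruent cubes of small diameter $d$. By the martingale law of large numbers, $\langle\varepsilon,f\rangle\to0$ and the sum of the errors in each cube is $o_P(n)$. For the same reason, with probability tending to one, each cube $Q$ contains at most $2n|Q|$ levels.

If $x_i$ and $x_{i'}$ lie in one cube, their neighborhoods differ only in $i$, $i'$ and levels in a spherical shell of width $4d$. The cubes meeting that shell have total volume at most $Cd$. Hence, for large $n$,

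$$|(Mf)_i-(Mf)_{i'}|\le C'd/\delta.$$

Replacing $Mf$ by a bounded constant on each cube gives

$$\max_{h>\delta n}|\langle\varepsilon,M(h)f\rangle|\le C'd/\delta+o_P(1).$$

Now let $d\to0$. □

**PROOF OF (S.3).** For the i.i.d. levels $u_t$, the mean of $\|\varepsilon-M\varepsilon\|^2$ is $\sigma^2(1+1/h)$. Truncation and Lemma 2.1, applied with $\eta=0$ to both signs, give convergence to this value. Under the coupling, $x_t\ne u_t$ for only $o_P(n)$ indices, so the limit is the same for the levels $x_t$. By (2.3), $f$ does not affect it. □

For (S.4) we need to know how much can be gained by moving the boundaries of the neighborhoods. Given $\gamma:R^p\to[-1/2,1/2]$, define $r_\gamma$ and $K_\gamma$ by

$$\int_{B(x,r_\gamma(x))}(1+\gamma)=v_p,\qquad K_\gamma(x,z)=1\{|x-z|<r_\gamma(x)\}.$$

Let $\omega$ and $\omega'$ be independent standard Gaussian white noises on $R^p$.

**LEMMA 2.2.** *Let $p\ge1$, $\eta\in(0,1/2]$ and $G>0$. There are disjoint sets $U,V\subset B(0,2)$ with $\operatorname{diam}(U\cup V)<2$, and a finite family $\Gamma$ of functions supported in $[-4,4]^p$ with $|\gamma|\le\eta$ and $\int\gamma=0$, such that:*

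(a) *on $(U\cup V)^2\setminus(U\times V)$, the kernel $K_\gamma$ is the same for all $\gamma\in\Gamma$;*

(b) $\displaystyle E\max_{\gamma\in\Gamma}\int_U\int_VK_\gamma(x,z)\,\omega'(dz)\,\omega(dx)\ge G.$

What matters is that $G$ is arbitrary while the support and the bound $\eta$ stay fixed.

**PROOF OF (S.4).** Choose $T\ge4$ with $(1-\alpha)(T-2)^p\ge2$, and then $G$ with

$$2(1-\alpha)(G-1)(2T)^{-p}>A+10.\tag{2.7}$$

Take $U$, $V$ and $\Gamma$ from Lemma 2.2, with $\alpha\eta$ in place of $\eta$. We first construct a design that uses the true errors. The last step replaces them by residuals.

*Step 1: the design.* Let $h$ be an integer, and put $\kappa=h/v_p$ and $n_1=\lceil(1-\alpha)n\rceil$. Dilate $\mathscr X$ to volume $n/\kappa$, so that a unit ball receives on average $h$ out of $n$ uniform points. Fill it, up to a boundary strip, with a grid of translates of $[-T,T]^p$, called cells. As $h/n\to0$, their number is asymptotic to $n/(\kappa(2T)^p)$.

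In each cell, with the origin at its center, form the first-stage scores

$$Q_\gamma=\frac1{(1-\alpha)\kappa\sigma^2}\sum_{\substack{i,j\le n_1\\x_i\in U,\ x_j\in V}}\varepsilon_i\varepsilon_jK_\gamma(x_i,x_j).$$

Let $\hat\gamma$ maximize $Q_\gamma+\zeta_\gamma$, where the $\zeta_\gamma$ are uniform on $[0,1]$ and independent of each other, of the other cells and of the data. The second-stage density, relative to the uniform law, is $1+\hat\gamma/\alpha$ on each cell and $1$ on the strip. It integrates to one and satisfies (C.2).

We generate the second stage as follows. For each $t>n_1$ draw a uniform point $u_t$. If it falls in the strip, put $x_t=u_t$. Otherwise draw, for every $\gamma$, a point $x_t^\gamma$ in the cell of $u_t$ with density proportional to $1+\gamma/\alpha$, and put $x_t=x_t^{\hat\gamma}$. The $u_t$ and $x_t^\gamma$ are independent of the first stage and of all the errors.

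*Step 2: the variance term.* The first-stage part of $h(M\varepsilon)_i$ is one of the first $h$ partial sums of the first-stage errors other than $\varepsilon_i$, ordered by distance from $x_i$. For $i\le n_1$, Doob's inequality bounds its second moment by $4\sigma^2h$. For $i>n_1$ the bound is $8\sigma^2h$, because $x_i$ has conditional density at most $2$. The second-stage errors are independent of the levels and of the first stage. Hence

$$E\|M\varepsilon\|^2\le9\sigma^2/h,\tag{2.8}$$

whatever the size of $\Gamma$.

*Step 3: the cross term.* In this step $h\to\infty$ and $h/n\to0$, with $\Gamma$ fixed. Let $I_{ij}$ indicate that $x_j$ is among the $h$ nearest other levels of $x_i$, so that

$$nh\langle\varepsilon,M\varepsilon\rangle=\sum_{i\ne j}\varepsilon_i\varepsilon_jI_{ij}.$$

Call $i$ active if $i\le n_1$ and $x_i$ lies in the set $U\cup V$ of some cell. The design uses only active errors, so terms with an inactive index have mean zero.

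Suppose that $i$ and $j$ are active in different cells and $I_{ij}=1$. Then $x_j$ is among the $h$ nearest first-stage neighbors of $x_i$, and $B(x_i,T-2)$ contains fewer than $h$ other first-stage levels. These two events involve only the first-stage levels. The second has probability at most $e^{-ch}$, since the mean count is at least $(2-o(1))h$. Such pairs contribute at most $C\kappa h\sigma^2e^{-ch}=o(\kappa)$ per cell to the expectation.

Now let $i$ and $j$ be active in the same cell. The ball $B(x_i,|x_i-x_j|)$ lies in that cell. Thus $I_{ij}=I_{ij}^{\hat\gamma}$, where $I_{ij}^\gamma$ is computed from the points $x_t^\gamma$ and does not involve the errors. For fixed $\gamma$, $x_i$ and $x_j$, the number of levels in the ball, divided by $\kappa$, converges to the integral of $1+\gamma$ over it. So $I_{ij}^\gamma-K_\gamma(x_i,x_j)\to0$ for almost every $(x_i,x_j)$. Summing over the active pairs of the cell and using dominated convergence,

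$$E\Big(\sum_{i\ne j}\varepsilon_i\varepsilon_j\big(I_{ij}^\gamma-K_\gamma(x_i,x_j)\big)\Big)^2\le2\sigma^4E\sum_{i\ne j}\big(I_{ij}^\gamma-K_\gamma(x_i,x_j)\big)^2=o(\kappa^2).$$

Since $\Gamma$ is finite, we may replace $I_{ij}$ by $K_{\hat\gamma}(x_i,x_j)$ at an expected cost of $o(\kappa)$. By Lemma 2.2(a), the pairs outside $U\times V$ then have mean zero. Each cell therefore contributes

$$(1-\alpha)\kappa\sigma^2\{EQ_{\hat\gamma}+o(1)\},\qquad\text{where}\quad EQ_{\hat\gamma}\ge E\max_\gamma Q_\gamma-1.$$

The vector $(Q_\gamma)$ converges in law to the vector of integrals in Lemma 2.2(b). For kernels that are finite linear combinations of indicators of rectangles, this follows from Lindeberg's theorem applied to the sums $((1-\alpha)\kappa\sigma^2)^{-1/2}\sum_{i\le n_1}\varepsilon_i1_B(x_i)$. General kernels follow by approximation, because the score of a kernel $K$ has second moment at most $(1+o(1))\iint K^2$. The same bound gives uniform integrability. Thus $\liminf E\max Q_\gamma\ge G$.

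Summing over the cells and using (2.7), we obtain

$$\liminf\,2hE\langle\varepsilon,M\varepsilon\rangle>(A+10)\sigma^2.$$

With (2.8), it follows that for some fixed $h_0$ and all large $n$,

$$E\|\varepsilon-M(h_0)\varepsilon\|^2\le\sigma^2\{1-(A+1)/h_0\}.\tag{2.9}$$

*Step 4: concentration.* Keep $h=h_0$. The experiment is a function of $O(n)$ independent inputs: the first-stage pairs, the vectors $(\zeta_\gamma)$, and the second-stage vectors $(u_t,(x_t^\gamma),\varepsilon_t)$. Resampling one input changes at most one pair directly and changes $\hat\gamma$ in at most two cells. The number of second-stage levels in those cells has a bounded second moment.

By (2.2) and the Efron–Stein inequality, $\|e-Me\|^2$ has variance $O(1/n)$ for fixed $b$. By (2.5), $\|\varepsilon-M\varepsilon\|^2$ differs from its mean by $o_P(1)$.

*Step 5: residuals.* Let $\hat f$ average the first-stage responses over about $n^{1/4}$ congruent cubes. Chebyshev's inequality and a union bound give $\sup|\hat f-f|\to0$. The actual design uses $y_i-\hat f(x_i)$ in place of $\varepsilon_i$ in the scores, and the same auxiliary variables as before.

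If $\sup|\hat f-f|\le d\le1$, each score in a cell changes by at most $dY$. Here $Y$ is a fixed multiple of $\sum(1+|\varepsilon_i|+|\varepsilon_j|)$ over the active pairs of the cell, and $EY$ is bounded in $n$. The choice in the cell can change only if two of the numbers $Q_\gamma+\zeta_\gamma$ lie within $2dY$ of each other. This has probability at most $4|\Gamma|^2dEY$ and is independent of the $u_t$.

As $d$ is arbitrary, the two designs differ in $o_P(n)$ levels. Statement (S.4) now follows from (2.9), Step 4 and (2.3). □

We can now complete the argument of Section 1. If $h_n\to\infty$ and $h_n/n\to0$, then (S.1) and (2.3) give $L(h_n)\to0$. By (2.1), $\tilde M(h_n)y$ is consistent, and by (1.4), $CV(h_n)\to\sigma^2$.

Suppose that $\eta_n\to0$. Then (S.3) forces $h^*\to\infty$. By (1.4),

$$L(h^*)\le CV(h_n)-\sigma^2+o_P(1)\to0,$$

and (2.1) gives (1.2).

For the designs of (S.4), apply (1.4) with $\delta<A\sigma^2/h_0$. It gives $P\{h^*\le H\}\to1$. Fix $h\le H$, and condition on the levels and the first-stage errors. Each second-stage error has weight $1/h$ in its own fit, so $\|\tilde M(h)\varepsilon\|^2$ has conditional mean at least $(\alpha-o(1))\sigma^2/h^2$. It differs from that mean by $o_P(1)$, by truncation, the bounded column sums and the Efron–Stein inequality. By (2.3), the loss obeys the same lower bound up to $o_P(1)$.

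We have proved the following.

**THEOREM 1.** *Let $p\ge1$, assume* (C.1), *and use uniform weights.*

(a) *Let $f$ be continuous and $0\le\eta_n\le1/2$. Then* (1.2) *holds for every sequence of designs in $\mathscr D_n(\eta_n)$ if and only if $\eta_n\to0$.*

(b) *For every $\eta\in(0,1/2]$ and $\alpha\in(0,1)$ there are an integer $H$ and two-stage designs in $\mathscr D_n(\eta)$ with share $\alpha$ such that, for every continuous $f$,*
$$P\Big\{h^*\le H\ \text{ and }\ \|f-\tilde M(h^*)y\|^2\ge\frac{\alpha\sigma^2}{2H^2}\Big\}\to1.$$
*The integer $H$ and the design rules depend on $p$, $\eta$, $\alpha$ and the error law, but not on $f$.*

(c) *For continuous $f$ and any designs in $\mathscr D_n(1/2)$, every nonrandom sequence with $h_n\to\infty$ and $h_n/n\to0$ satisfies $\|f-\tilde M(h_n)y\|^2\to0$.*

Necessity in (a) follows by using (b) along a subsequence on which $\eta_n$ stays away from zero.

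## 3. Results for geometric weights

Put $\theta=1-1/h$ and $B_{ij}=B(x_i,|x_i-x_j|)\cap\mathscr X$. For $i\ne j$, geometric weights factor over the observations:

$$M_{ij}=\frac{c_h}h\prod_{t\ne i,j}\Big(1-\frac{1_{B_{ij}}(x_t)}h\Big).\tag{3.1}$$

This lets us expand in the number of adaptively placed levels. The next lemma records the result.

Let $d\in\{1,2\}$ and $z\in\mathscr X$. For each $x\in\mathscr X^d$ suppose given, measurably, a number $K(x)$, a set $B(x)\subset\mathscr X$ and a function $\chi_x$, where $K$ is bounded and

$$1_{B(x)}\le\chi_x\le\min(2,h)1_{B(x)}.$$

Put $s(x)=n|B(x)|/h$. Assume that, for a constant $C_0$ depending only on $p$,

$$n|w-z|^p/h\le C_0(1+s(x))\quad\text{whenever }K(x)\ne0,\ w\in B(x).\tag{3.2}$$

With $\mathbf j$ ranging over $d$-tuples of distinct indices, define

$$Z=\sum_{\mathbf j}\Big(\prod_{t\in\mathbf j}e_t\Big)K(x_{\mathbf j})\prod_{t\notin\mathbf j}\Big(1-\frac{\chi_{x_{\mathbf j}}(x_t)}h\Big),\qquad R^2=(n\sigma^2)^d\int K^2\exp(-s/4).$$

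**LEMMA 3.1.** *There is an $\eta_1>0$, depending only on $p$, with the following property. For every design of $n$ or $n-1$ observations satisfying* (C.1) *and* (C.2) *with $\eta\le\eta_1$,*
$$|EZ|\le C\eta R,\qquad E|Z|\le CR.$$

Suppose that a sum takes the form $Z$ once one level has been forced to equal $z$. Then (2.6) bounds its mean in absolute value by

$$\int\big(|E^zZ|+\eta E^z|Z|\big)\,dz\le C\eta\sup_zR.\tag{3.3}$$

Assume that $|f(x)-f(z)|\le C'|x-z|^\beta$, where $\beta=0$ covers any continuous $f$. Take $b$ so large that $Ee_1^2\ge\sigma^2/2$. We claim that, for $\eta$ below a constant depending only on $p$, all $h$ and all designs in $\mathscr D_n(\eta)$,

$$|E\langle e,Me\rangle|\le C\eta\sigma^2/h,\tag{3.4}$$

$$c\sigma^2/h\le E\|Me\|^2\le C\sigma^2/h,\tag{3.5}$$

$$|E\langle e,(I-M)f\rangle|\le C'h^{-1/2}(h/n)^{\beta/p}.\tag{3.6}$$

Two geometric facts are used. A ball of radius $r\le\sqrt p$ centered in $\mathscr X$ meets $\mathscr X$ in volume at least $cr^p$; this verifies (3.2) in each case below. Also, if $x'$ is uniform on $\mathscr X$, then $|B(x,|x-x'|)\cap\mathscr X|$ is uniform on $[0,1]$.

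**PROOF OF (3.4).** Partition $\mathscr X$ into at most $Cn/h$ cubes $Q$ of volume at most $h/n$. By (3.1), the terms of $n\langle e,Me\rangle$ with $x_i\in Q$ form a sum $Z$ with $d=2$, $z\in Q$, and

$$K(x,x')=c_h1_Q(x)/h,\qquad B=B(x,|x-x'|)\cap\mathscr X,\qquad\chi=1_B.$$

Here $R^2\le C\sigma^4n^2h^{-2}(h/n)^2=C\sigma^4$. Apply Lemma 3.1 and sum over $Q$. □

**PROOF OF (3.5).** Force $x_i=z$. The off-diagonal sum $\sum_{j\ne k}e_je_kM_{ij}M_{ik}$ has the form $Z$ with $d=2$ and $K=c_h^2\theta/h^2$. The set $B$ is the larger of $B_{ij}$ and $B_{ik}$, and

$$\chi=h\big(1-\theta^{1_{B_{ij}}+1_{B_{ik}}}\big).$$

Now $R\le C\sigma^2/h$, so by (3.3) this sum has mean at most $C\eta\sigma^2/h$ in absolute value.

For a diagonal term, force both $x_i$ and $x_j$, and put $v=|B_{ij}|$. For $t\ne i,j$, the conditional mean of $\theta^{2\cdot1_{B_{ij}}(x_t)}$ given the past lies between $(1-3v/h)_+$ and $1-v/(2h)$. Conditioning backwards in time and using (2.6),

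$$\frac{c\sigma^2}{h^2}\int_0^1\Big(1-\frac{3v}h\Big)_+^{n-2}dv\ \le\ Ee_j^2M_{ij}^2\ \le\ \frac{C\sigma^2}{h^2}\int_0^1\Big(1-\frac v{2h}\Big)^{n-2}dv.$$

Both integrals are of order $h/n$. Summing over $j$ gives a diagonal contribution of order $\sigma^2/h$, which dominates the off-diagonal one when $\eta$ is small. □

**PROOF OF (3.6).** Write

$$n\langle e,(I-M)f\rangle=\sum_j\sum_{i\ne j}e_iM_{ij}\{f(x_i)-f(x_j)\}.$$

Force $x_j=z$. The inner sum has the form $Z$ with $d=1$, $K(x)=c_h\{f(x)-f(z)\}/h$, $B=B(x,|x-z|)\cap\mathscr X$ and $\chi=1_B$. Then

$$R^2\le\frac{C'n}{h^2}\int|x-z|^{2\beta}\exp(-cn|x-z|^p/h)\,dx\le\frac{C'}h\Big(\frac hn\Big)^{2\beta/p},$$

and (3.3) applies. □

The bounds (3.4)–(3.6) hold over the whole class $\mathscr D_n(\eta)$. So Lemma 2.1 applies to each of the three forms and to its negative. Take $b=n^a$ with $0<a<1/4$ and deviation $b^2n^{-1/2}\log n$, and use a union bound over $h$ and (2.5).

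We obtain a sequence $\tau_n\to0$ with the following property. With probability tending to one, for all $h$, the three forms with $\varepsilon$ in place of $e$ satisfy the bounds (3.4)–(3.6) up to an error $\tau_n$. If all error moments are finite, (2.5) decays faster than any power of $n$. If also $2\beta<p$, a small $a$ then gives $\tau_n=o(n^{-2\beta/(2\beta+p)})$.

Put $\Delta(h)=CV(h)-\|\varepsilon\|^2$, and note that

$$\tfrac12\|M\varepsilon\|^2-\|(I-M)f\|^2\le L(h)\le2\|M\varepsilon\|^2+2\|(I-M)f\|^2.$$

Choose $\eta_0=\eta_0(p)$ so small that (3.4)–(3.6) hold and the bound in (3.4) is at most one eighth of the lower bound in (3.5). On the event just described, (1.3) gives

$$\Delta(h)\ge\frac{c\sigma^2}{4h}-\|(I-M)f\|^2-2|\langle\varepsilon,(I-M)f\rangle|-3\tau_n,\tag{3.7}$$

$$|\Delta(h)-L(h)|\le C'\{h^{-1}+h^{-1/2}(h/n)^{\beta/p}+\tau_n\}.\tag{3.8}$$

Let $f$ be continuous and take $\beta=0$. At $h=\lceil\sqrt n\rceil$, both $L(h)$ and $\Delta(h)$ tend to zero. For fixed $h$, (3.7) and (2.3) keep $\Delta(h)$ above a positive constant. Thus $h^*\to\infty$. Now (3.8) gives $L(h^*)\to0$, and (2.1) gives (1.2).

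Next let $0<2\beta<p$, assume that all error moments are finite, and put $h_n=\lceil n^{2\beta/(2\beta+p)}\rceil$. By (2.4), (3.5) and (3.8), $\Delta(h_n)\le C'/h_n$. For $h\le\delta h_n$ with $\delta\le1$, (3.7), (2.4) and (3.6) give

$$h\Delta(h)\ge c\sigma^2/4-C'\delta^{1/2}.$$

For a small fixed $\delta$, every such $h$ therefore has $\Delta(h)>\Delta(h_n)$, and so $h^*>\delta h_n$. The right side of (3.8) decreases in $h$ because $2\beta<p$. Hence $L(h^*)=O_P(1/h_n)$, and (2.1) transfers this bound to $\tilde M(h^*)y$.

This establishes our second result.

**THEOREM 2.** *For each $p\ge1$ there is an $\eta_0>0$, depending only on $p$, such that the following hold for geometric weights, under* (C.1), *for every sequence of designs in $\mathscr D_n(\eta_0)$.*

(a) *If $f$ is continuous, then* (1.2) *holds.*

(b) *If $f$ is Hölder of order $\beta\in(0,1]$, $2\beta<p$, and the errors have moments of all orders, then*
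$$\|f-\tilde M(h^*)y\|^2=O_P\big(n^{-2\beta/(2\beta+p)}\big).$$

**REMARK 1.** No fixed charge per degree of freedom repairs the uniform weights. Suppose that one minimizes $\pi(h)CV(h)$ for a fixed positive sequence $\pi(h)=1+O(1/h)$. Choose $A>0$ in (S.4) with $\pi(h)\le1+A/h$ for all $h$. With probability tending to one, the criterion at $h_0$ is at most $\sigma^2(1-A^2/h_0^2)$, and (1.4) again excludes large $h$. So Theorem 1(b) holds for this criterion too. Since

$$\|y-\tilde M(h+1)y\|^2=\Big(\frac h{h+1}\Big)^2CV(h),$$

this covers the usual multiplicative corrections of the residual sum of squares.

**REMARK 2.** Li (1984, Remark 1) discusses using $M(h^*)y$ itself as the estimate. It also fails under the designs of (S.4), because $L(h^*)^{1/2}\ge\|\varepsilon\|-CV(h_0)^{1/2}$ stays away from zero.

**REMARK 3.** The designs of Theorem 1(b) are built to mislead the criterion. The theorem shows that (C.2) alone gives no guarantee; it does not say that a particular allocation rule fails. The proof gives no useful bound on $H$, which may be very large when $\eta$ is small. We have not determined the largest admissible $\eta_0$ in Theorem 2, nor whether the triangular and quadratic weights in Li (1984) tolerate a fixed $\eta$.

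## APPENDIX

The inequalities of Hoeffding, Efron–Stein and Sudakov can be found in Boucheron, Lugosi and Massart (2013).

**PROOF OF LEMMA 2.1.** Write $z_t=(x_t,\varepsilon_t)$ and $F_n=F$, and define backwards

$$F_{t-1}(z_1,\dots,z_{t-1})=\sup_g\int EF_t\big(z_1,\dots,z_{t-1},(x,\varepsilon_t)\big)g(x)\,dx,$$

where $g$ ranges over the densities with $|g-1|\le\eta$. The supremum can be restricted to a countable $L^1$-dense set. So $F_{t-1}$ is measurable and near maximizers can be chosen measurably. These define a design, whence $F_0\le\bar F$.

Integration and suprema preserve bounded differences. Under any design in the class, $F_t$ given the past therefore ranges over an interval of length at most $a/n$, and its conditional mean is at most $F_{t-1}$. Hoeffding's lemma gives

$$E\exp\{\lambda(F-F_0)\}\le\exp\{\lambda^2a^2/(8n)\}\qquad(\lambda>0).$$

Apply Markov's inequality with $\lambda=4ns/a^2$. □

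**PROOF OF LEMMA 2.2 FOR $p=1$.** We accumulate gains over many scales, an idea familiar from lower bounds for random matching (Ajtai, Komlós and Tusnády, 1984; Shor, 1986).

Regard $\omega$ and $\omega'$ as Brownian motions. Let $\Phi_a$ be the set of increasing piecewise linear bijections of $[0,1]$ with slopes in $[e^{-a},e^a]$. Put

$$F(\phi)=\int_0^1\omega'(\phi(x))\,\omega(dx),$$

and let $\Psi(a)$ be the supremum of $E\max F(\phi)$ over finite subsets of $\Phi_a$. We show that $\Psi(a)=\infty$ for $0<a\le1$.

Let $\phi$ have slopes $1+a/2$ and $1-a/2$ on the two halves of $[0,1]$. The variable $X=F(\phi)-F(\mathrm{id})$ has variance $\int|\phi(x)-x|\,dx=a/8$. Being bilinear in independent Gaussian noises, it satisfies $EX^4\le9(EX^2)^2$. By Hölder's inequality,

$$\Psi(a)\ge\tfrac12E|X|\ge c\sqrt a.\tag{A.1}$$

Next take finite sets $\mathscr A\subset\Phi_a$ and $\mathscr B\subset\Phi_b$. Partition $[0,1]$ into intervals $I$ of length at most $\delta$ on which every $\phi\in\mathscr A$ is linear. Choose for each $I$ a member of $\mathscr B$, rescaled to a bijection $\psi_I$ of $I$, and let $\psi$ be the resulting bijection of $[0,1]$. Then $\phi\circ\psi\in\Phi_{a+b}$, and

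$$F(\phi\circ\psi)-F(\phi)=\sum_I\int_I\{\omega'(\phi(\psi_I(x)))-\omega'(\phi(x))\}\,\omega(dx).$$

Fix $\phi$. The $I$th term involves only the increments of $\omega$ on $I$ and of $\omega'$ on $\phi(I)$, so the terms are independent. As a vector indexed by $\mathscr B$, the $I$th term is distributed as $|I|(\phi'|_I)^{1/2}\{F(\cdot)-F(\mathrm{id})\}$. The maximum of the sum over all $\psi$ is the sum of the separate maxima. It thus has mean at least $e^{-a/2}E\max_{\mathscr B}F$ and variance $O(\delta)$.

Since $\mathscr A$ is finite, letting $\delta\to0$ gives

$$\Psi(a+b)\ge\Psi(a)+e^{-a/2}\Psi(b).$$

Together with (A.1), this yields $\Psi(a)\ge me^{-a/2}\Psi(a/m)\ge c\sqrt{ma}$ for every integer $m$. So $\Psi(a)=\infty$.

Now let $U=(0,1/4)$ and $V=(1,5/4)$, and choose $a$ with $2(e^a-1)\le\eta$. For $\phi\in\Phi_a$, rescaled to a bijection of $U$, define

$$\gamma(1+w)=2\{(\phi^{-1})'(w)-1\}\quad(w\in U),\qquad\gamma=0\text{ off }V.$$

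Then $|\gamma|\le\eta$ and $\int\gamma=0$. Direct integration gives $r_\gamma(x)=1+\phi(x)-x$ on $U$ and $r_\gamma=1$ on $V$. This proves (a).

On $U\times V$ we have $K_\gamma(x,1+w)=1\{w<\phi(x)\}$. The integrals in (b) are therefore jointly distributed as the variables $F(\phi)/4$, and (b) follows from $\Psi(a)=\infty$. □

**PROOF OF LEMMA 2.2 FOR $p\ge2$.** In this proof constants may also depend on $\eta$. We use three known facts.

(i) A nonnegative quadratic form $Q$ in a centered Gaussian process satisfies $P\{Q\le EQ/2\}\le\exp\{-(EQ)^2/(8\operatorname{Var}Q)\}$ (Laurent and Massart, 2000, Lemma 1).

(ii) If $m$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $d$, their maximum has mean at least $cd\sqrt{\log m}$ (Sudakov).

(iii) A centered Gaussian trigonometric polynomial in $p$ variables, of degree $O(k)$ and pointwise variance at most $\tau^2$, has supremum norm at most $C\tau\sqrt{\log k}$ with probability at least $3/4$ (Salem and Zygmund; see Kahane, 1985, Chapter 6).

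*The sets.* Let $\mathbf e$ be the first unit vector. Let $\gamma_0$ equal $-\eta/2$ on $B(1.6\mathbf e,0.1)$, equal $\eta/2$ on $B(-3\mathbf e,0.1)$, and vanish elsewhere. Define $\rho$ by $(1+8\rho)^p=1+10^{-p}\eta/2$, and put

$$U=B(0,\rho),\qquad V=B(\mathbf e,3\rho).$$

Then $r_{\gamma_0}=1$ on $U$ and $r_{\gamma_0}=1+8\rho$ on $V$, while $\operatorname{diam}(U\cup V)\le1+4\rho$. So if $\gamma$ is uniformly close enough to $\gamma_0$, then $K_\gamma=1$ on $(U\cup V)^2\setminus(U\times V)$. This will give (a).

*The family.* The Fourier transform of the indicator of the unit ball is

$$q(\nu)=c|\nu|^{-(p+1)/2}\{\cos(|\nu|-(p+1)\pi/4)+O(|\nu|^{-1})\}.$$

Let $k$ be large, and consider integer vectors $\nu$ with $k\le\nu_1\le2k$ and all other coordinates at most $k/p$ in absolute value. For these, $|\nu+\mathbf e|-|\nu|\in[1/2,1]$. The cosine therefore has absolute value at least $\sin(1/4)$ at $\nu$ or at $\nu+\mathbf e$. Hence there is a set $\Xi$ of $D\asymp k^p$ integer vectors with

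$$\nu_1\ge k,\qquad|\nu|\le Ck,\qquad|q(\nu)|\ge ck^{-(p+1)/2}.$$

Put $\ell=\log k$ and $\delta=k^{-(p+1)/2}\ell^{-3}$. For $s\in R^\Xi$ define

$$u_s(x)=\frac\delta{\sqrt D}\sum_{\nu\in\Xi}s_\nu\cos(\nu\cdot x),\qquad w_s(x)=1_{[-\pi,\pi]^p}(x)\frac\delta{\sqrt D}\sum_{\nu\in\Xi}\frac{s_\nu}{q(\nu)}\cos(\nu\cdot x).$$

Then $\int w_s=0$, and $\int_{B(x,1)}w_s=u_s(x)$ for $x\in U$. If $s$ is standard Gaussian, (iii) shows that for large $k$, with probability at least $1/2$,

$$\sup|u_s|\le\delta\ell,\qquad\sup|w_s|\le\ell^{-2}.\tag{A.2}$$

For independent $s$ and $s'$, the quadratic form $\int_U(u_s-u_{s'})^2$ has mean of order $\delta^2$. Its eigenvalues are at most $C\delta^2/D$, because the cosines are orthogonal on $[-\pi,\pi]^p$. By (i),

$$\int_U(u_s-u_{s'})^2\ge c\delta^2\tag{A.3}$$

except with probability $\exp(-cD)$. Draw independent vectors conditioned on (A.2). A union bound produces a set $S$, with $\log\#S\asymp k^p$, whose members satisfy (A.2) and whose distinct pairs satisfy (A.3).

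Let $\Gamma=\{\gamma_0+w_s:s\in S\}$. For large $k$ its members have the required support, bound and integral, and (a) holds.

*The radii.* Write $r_s$ for the radius function of $\gamma_0+w_s$. For $x\in U$, its definition and (A.2) give

$$v_p\{1-r_s(x)^p\}=u_s(x)\{1+O(\ell^{-2})\}=u_s(x)+O(\delta/\ell).$$

By (A.2) and (A.3), for $s\ne s'$,

$$\sup_U|r_s-1|\le C\delta\ell,\qquad\int_U(r_s-r_{s'})^2\ge c\delta^2,\qquad\text{and so}\quad\int_U|r_s-r_{s'}|\ge c\delta/\ell.$$

*The maximum.* Given $\omega'$, the integrals in (b) are centered and jointly Gaussian. The squared distance between those indexed by $s$ and $s'$ is

$$Q=\int_U\omega'(A_x)^2\,dx,$$

where $A_x$ is the part of $V$ between the spheres of radii $r_s(x)$ and $r_{s'}(x)$ about $x$. Since $V\supset B(x+\mathbf e,2\rho)$,

$$EQ=\int_U|A_x|\,dx\ge c\delta/\ell.$$

Each $A_x$ lies within distance $a=C\delta\ell$ of the unit sphere about $x$. If $|x-x'|=d$, the intersection of the two shells lies in a slab of width $Ca/d$ about the hyperplane bisecting $x$ and $x'$. As $d\le2\rho$, its volume is at most $Ca^2/(d+a)$. Because $p\ge2$,

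$$\operatorname{Var}Q=2\int_U\int_U|A_x\cap A_{x'}|^2\,dx\,dx'\le Ca^4\log(1/a)\le C\delta^4\ell^5.$$

Thus $(EQ)^2/\operatorname{Var}Q\ge ck^{p+1}/\ell$, which is of larger order than $\log\#S$. By (i) and a union bound, with probability tending to one all the squared distances are at least $c\delta/\ell$.

The conditional mean of the maximum is always nonnegative. So (ii) bounds the expectation in (b) from below by

$$c(\delta k^p/\ell)^{1/2}=ck^{(p-1)/4}(\log k)^{-2}.$$

This exceeds $G$ for large $k$. □

**PROOF OF LEMMA 3.1.** Use the coupling of Section 2, and let $\mathscr G$ be generated by all the $\xi_t$ and $u_t$. Expanding the factors with $\xi_t=1$ gives

$$Z=\sum_{J\subset\{t:\xi_t=1\}}(-1/h)^{\#J}Z_J,$$

where

$$Z_J=\sum_{\mathbf j\cap J=\emptyset}\Big(\prod_{t\in\mathbf j}e_t\Big)K(x_{\mathbf j})\prod_{t\notin\mathbf j,\ \xi_t=0}\Big(1-\frac{\chi_{x_{\mathbf j}}(u_t)}h\Big)\prod_{t\in J}\chi_{x_{\mathbf j}}(x_t).$$

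In each term of $Z_\emptyset$, the latest error is independent of all the other factors. Hence $EZ_\emptyset=0$.

Fix $J$ with $\#J=k$, and condition on $\xi_t=1$ for $t\in J$. Force $x_t=w_t$ for these $t$. As in (2.6), $E|Z_J|$ is at most $2^k$ times the integral over $w\in\mathscr X^J$ of its value in the forced experiment. Given $\mathscr G$ and $w$, we have

$$Z_J=\sum_{\mathbf j}\Big(\prod_{t\in\mathbf j}e_t\Big)q_{\mathbf j}(x_{\mathbf j})$$

with nonrandom kernels $q_{\mathbf j}$.

Let $\mu_t$ be the point mass at $u_t$ if $\xi_t=0$, and Lebesgue measure on $\mathscr X$ otherwise. Given $\mathscr G$ and the past, an unforced $x_t$ has law at most $2\mu_t$. We claim that

$$E^w(Z_J^2\mid\mathscr G)\le8\sigma^{2d}\sum_{\mathbf j}\int q_{\mathbf j}^2\,d\bigotimes_{t\in\mathbf j}\mu_t.\tag{A.4}$$

For $d=1$ this is orthogonality of martingale differences. For $d=2$ put $\bar q_{ij}(x,x')=q_{ij}(x,x')+q_{ji}(x',x)$. With all expectations conditional on $\mathscr G$, orthogonality in the later index and then in the earlier one gives

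$$E^wZ_J^2\le2\sigma^2\sum_j\int E^w\Big(\sum_{i<j}e_i\bar q_{ij}(x_i,x)\Big)^2\mu_j(dx)\le4\sigma^4\sum_{i<j}\iint\bar q_{ij}^2\,d\mu_i\,d\mu_j.$$

This proves (A.4).

Now average over $\mathscr G$. Each $\mu_t$ with $t\in\mathbf j$ averages to Lebesgue measure. Each $t\notin\mathbf j\cup J$ independently contributes to $q_{\mathbf j}^2$ a factor of mean at most $1-|B|/(2h)$. There are at least $n-3-k$ such indices, so their product is at most $\exp(k+3-s/2)$.

Put $D(w)=\max_{t\in J}n|w_t-z|^p/h$, with $D=0$ if $k=0$. The kernel vanishes unless every $w_t$ lies in $B$, and then (3.2) gives $\exp(-s/4)\le C\exp(-2cD(w))$. Therefore

$$E^wZ_J^2\le C^{k+1}R^2\exp(-2cD(w)).$$

The set $\{D\le a\}$ has volume at most $(v_pah/n)^k$, so $\int\exp(-cD(w))\,dw\le k!\,(Ch/n)^k$. Finally, there are at most $n^k/k!$ sets $J$ of size $k$, and each satisfies $\xi_t=1$ on $J$ with probability $\eta^k$. The terms with $\#J=k$ thus have total expected absolute value at most

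$$\frac{n^k}{k!}\Big(\frac{2\eta}h\Big)^kC^{k+1}R\;k!\Big(\frac{Ch}n\Big)^k\le C(C\eta)^kR.$$

Choose $\eta_1$ with $C\eta_1\le1/2$. Summing over $k\ge0$ bounds $E|Z|$, and summing over $k\ge1$ bounds $|EZ|$. □
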